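# A Minimax Approach to OD Matrix Estimation with Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Items enter a black box on $I$ channels and leave on $J$ channels, and only the unmatched arrival and departure times on each channel are recorded. The origin-destination (OD) pairs generate independent homogeneous Poisson streams, with $N$ arrivals expected in all. The box starts empty and may delay and reorder items by any unknown rule that does not look into the future. We determine, up to absolute constants, the minimax relative $\ell_1$ error for the OD matrix when the time-average number of items in the box is at most $B$. For all $I,J\ge2$, $N\ge1$ and $B\ge0$ it is

$$\min\Big\{1,\ \frac{\varepsilon}{(1-B)_+},\ \sqrt{(1+B)\varepsilon}\Big\},\qquad \varepsilon=\sqrt{IJ/N}.$$

For fixed $I$, $J$ and $B$, the error therefore has order $N^{-1/2}$ if $B<1$ and order $N^{-1/4}$ if $B\ge1$. Room for a single item is enough to force the slower rate. One estimator attains the bound without knowing $N$ or $B$. For boxes that never hold more than $B\ge1$ items, we also determine how the risk depends on the length of the counting interval.

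Key words: OD matrix estimation, unknown delays, minimax risk, queue inference.

AMS Subject Classification: Primary 62C20, Secondary 60K25, 90B20.

## 1 Introduction.

We are concerned with a black box, such as a road intersection or a switch, that items enter on one of $I$ channels and leave on one of $J$ channels. Counters register every entry and exit but cannot tell which exit belongs to which entry. The goal is to recover the *OD matrix*, which lists the expected traffic from each input to each output.

Vanderbei and Iannone [13] modeled the traffic as Poisson and proposed a running estimate built from counts over successive intervals. They pointed out that time spent inside the box creates a dilemma. Short intervals are more informative, but only over long ones are the items counted out mostly the same as the items counted in. They set the dilemma aside by taking the delay to be zero. Here we keep their Poisson traffic and resolve the dilemma without a model for the delays.

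Scale time so that the system is watched during $[0,1]$, starting empty. Let $Y_{ij}(t)$ be the number of items bound for output $j$ that have entered on input $i$ by time $t$. The $Y_{ij}$ are independent Poisson processes with unknown constant rates $\Lambda=(\lambda_{ij})$, whose sum is $N$. Put

$$X_i=\sum_jY_{ij},\qquad S_j=\sum_iY_{ij},\qquad Q_j=S_j-Z_j,$$

where $Z_j(t)$ counts the departures on channel $j$ up to time $t$. We observe the *record* $(X(t),Z(t))$, $0\le t\le1$.

A *box* is any rule, possibly randomized, that gives each item a departure time no earlier than its arrival time and that does not anticipate. The last condition means that $Y$ and $Z$ are adapted to a filtration $(\mathcal F_t)$ such that the increments of $Y$ after $t$ are independent of $\mathcal F_t$. Delays may depend on routes, on one another and on the whole past. Signals, priorities and overtaking are all allowed.

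We measure the amount of delay by the *average occupancy*

$$\bar Q=\int_0^1\sum_jQ_j(t)\,dt .$$

It can be read from the record, since $\sum_jQ_j=\sum_iX_i-\sum_jZ_j$. It also equals the total time that items spend inside during $[0,1]$. Hence $\bar Q<1$ says that the mean delay is shorter than the mean gap between arrivals. We find the minimax error under the constraint $\bar Q\le B$, up to absolute constants, and show that its exponent changes exactly at $B=1$.

Most earlier work either neglects delays, as in the likelihood and moment methods of [9, 13, 14], or specifies how they arise. Examples of the second kind are travel time distributions [2], infinite-server queues [3, 6], pool mixes in anonymous communication [10] and Jackson networks [5]. See [1] for a survey.

Three papers are closest to this one. Glynn and Mandjes [5] identify Jackson networks from customers who pass through an otherwise empty system. For a general box such customers are a biased sample (Section 5), so we use whole busy periods. Donoho et al. [4] observed that arbitrary bounded delays barely alter a stream at coarse time scales, and used this to detect related streams. Our second estimator starts from their observation. Mishra and Venkitasubramaniam [8] ask how long a finite buffer can conceal which source is paired with which destination. We know of no earlier determination of the minimax risk for an OD matrix under arbitrary delays.

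Section 2 states the results. Section 3 constructs the estimator, and Section 4 constructs boxes showing that it cannot be improved. Section 5 works out an example, and Section 6 gives an inexpensive running estimate.

### 1.1 Notations and Definitions

For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries. We write

$$\lambda_i=\sum_j\lambda_{ij},\qquad \nu_j=\sum_i\lambda_{ij},\qquad \varepsilon=\sqrt{IJ/N}.$$

Throughout, $I,J\ge2$ and $N\ge1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $\mathbf E[\xi;A]$ for $\mathbf E[\xi1_A]$ and KL for Kullback–Leibler divergence. A box has *capacity* $B$ if $|Q(t)|\le B$ for all $t$.

The *minimax risk* is

$$\mathcal R(I,J,N,B)=\inf_{\hat\Lambda}\ \sup\ \frac{\mathbf E|\hat\Lambda-\Lambda|}{N}.$$

The infimum is over all estimators based on the record. The supremum is over all nonnegative $\Lambda$ with $|\Lambda|=N$ and all boxes for which $\bar Q\le B$ almost surely. Finally, let

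$$\psi=\min\Big\{1,\ \frac{\varepsilon}{(1-B)_+},\ \sqrt{(1+B)\varepsilon}\Big\},$$

where the middle term is infinite for $B\ge1$.

## 2 The Minimax Risk

**Theorem 1** *For all $I,J\ge2$, $N\ge1$ and $B\ge0$,*

$$\mathcal R(I,J,N,B)\asymp\psi .$$

The upper bound is Theorem 3 below and the lower bound is Theorem 6.

In particular, uniformly consistent estimation is possible if and only if $N/(IJ(1+B)^2)\to\infty$. For fixed $I$ and $J$, the risk has order $N^{-1/2}/(1-B)$ until $1-B$ falls to $N^{-1/4}$. From there on, for bounded $B$, it has order $N^{-1/4}$.

The second theorem says how long a counting interval may be.

**Theorem 2** *Suppose that only the arrival and departure counts over $n$ equal subintervals of $[0,1]$ are kept, and that $m=N/n\ge1$. Over all $\Lambda$ with $|\Lambda|=N$ and all boxes of capacity $B\ge1$, the minimax risk is*

$$\asymp\ \min\big\{1,\ \varepsilon\sqrt m+\sqrt{B\varepsilon}\big\}.$$

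Thus intervals with up to $B\sqrt{N/(IJ)}$ expected arrivals are as good as exact time stamps, within a constant factor. Beyond that length the risk grows like $\sqrt m$ until it reaches order one. The proof is at the end of Section 4.

## 3 An Adaptive Estimator

**Theorem 3** *There is an estimator $\hat\Lambda$, using neither $N$ nor $B$, such that for every $\Lambda$, every box and every $B\ge0$,*

$$\mathbf E\big[\,|\hat\Lambda-\Lambda|\,;\ \bar Q\le B\,\big]\le CN\psi .$$

This form also covers ordinary queues, whose occupancy has no deterministic bound. We build two estimators and let the observed occupancy choose between them.

### 3.1 First Estimator

Call an arrival at time $t$ a *leader* if $Q(t-)=0$. Let $\ell(t)$ be the input channel of the last leader at or before $t$. Let $T_0$ be the total time during which the box is empty, and let $T_i$ be the total time during which it is nonempty and $\ell(t)=i$. Let $G_{ij}$ count the departures on channel $j$ at times $t$ with $\ell(t)=i$. When $T_0>0$, put

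$$\hat\lambda^{\rm busy}_{ij}=\frac{G_{ij}-Z_j(1)\,T_i}{T_0}. \tag{3.1}$$

Since occupancy is an integer, $T_0\ge1-\bar Q$.

**Lemma 4** *For every box, $\mathbf E\big[\,T_0\,|\hat\Lambda^{\rm busy}-\Lambda|\,;\ \bar Q<1\big]\le4N\varepsilon$.*

*Proof.* Let $G^*_{ij}$ count the *arrivals* bound for $j$ at times $t$ with $\ell(t)=i$. If an item arrives at $s$ and departs at $t$, then no leader arrives in $(s,t]$, so $\ell(s)=\ell(t)$. Hence $|G^*-G|=|Q(1)|$.

Separating leaders from other arrivals gives

$$G^*_{ij}=\int_0^11\{Q(t-)=0\}\,dY_{ij}(t)+\int_0^11\{Q(t-)\ne0,\ \ell(t-)=i\}\,dS_j(t).$$

The integrands are predictable because the box does not anticipate. So $G^*_{ij}$ is the final value of a counting process whose compensator ends at $\lambda_{ij}T_0+\nu_jT_i$. The difference $M_{ij}=G^*_{ij}-\lambda_{ij}T_0-\nu_jT_i$ satisfies $\mathbf EM_{ij}^2=\mathbf EG^*_{ij}$. These expectations sum to $N$, so Cauchy–Schwarz gives $\mathbf E|M|\le\sqrt{IJN}$. Likewise $\mathbf E|S(1)-\nu|\le\sqrt{JN}$.

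From (3.1) and $\sum_iT_i\le1$ we obtain

$$T_0|\hat\Lambda^{\rm busy}-\Lambda|\le|M|+|S(1)-\nu|+2|Q(1)| .$$

Let $u=N^{-1/2}$. For $t\in[1-u,1]$ we have $|Q(1)|\le|Q(t)|+|X(1)-X(1-u)|$. Averaging over these $t$ shows that $\mathbf E[\,|Q(1)|;\bar Q<1]\le2\sqrt N$. Finally, $\sqrt{IJN}+\sqrt{JN}+4\sqrt N\le4\sqrt{IJN}=4N\varepsilon$. $\square$

### 3.2 Second Estimator

A box may never empty. In that case we regress departures on arrivals over long periods. We use only signs of linear forms in the arrivals as weights, so that a few periods of very high occupancy do limited harm. The construction adapts ideas from minimum distance estimation [16] and regression depth [12].

Take $K$ consecutive periods of length $h$ inside $[0,1]$, the first starting at time $a$, and let $w=Nh$. Give an event the sign $+1$ if it falls in the first half of its period and $-1$ otherwise. For period $k$, define:

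- $A_k\in\mathbb Z^I$, the arrival counts by input channel;
- $U_k\in\mathbb Z^I$, the signed arrival counts by input channel;
- $V_k\in\mathbb Z^J$, the signed departure counts by output channel;
- $W_k\in\mathbb Z^J$, the unobserved signed arrival counts by destination.

Let $\tilde Q$ be the average of $|Q|$ over the $2K+1$ times $a+lh/2$, $0\le l\le2K$. If period $k$ has start, midpoint and end $t_0,t_1,t_2$, then

$$V_k-W_k=Q(t_0)-2Q(t_1)+Q(t_2),\qquad\text{so}\qquad\frac1K\sum_k|V_k-W_k|\le6\tilde Q. \tag{3.2}$$

Given $A_k$, the signs of the arrivals are independent fair coin tosses. Therefore

$$F(v)=\frac1K\sum_k\mathbf E\big[\operatorname{sgn}(v\cdot U_k)\,U_k\mid A_k\big],\qquad v\in\mathbb R^I,$$

can be computed from the data. For an $I\times J$ matrix $P'$ with columns $P'_{\cdot j}$, put

$$D(P')=\sum_j\sup_v\Big|\frac1K\sum_k\operatorname{sgn}(v\cdot U_k)V_{kj}-F(v)\cdot P'_{\cdot j}\Big| .$$

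Each supremum involves only finitely many distinct affine functions of $P'$. Let $\hat P$ minimize $D$ over row-stochastic matrices, with a fixed rule for ties, and set $\hat\lambda^{\rm reg}_{ij}=X_i(1)\hat p_{ij}$.

**Lemma 5** *If $w\ge1/4$, there is a random variable $\xi\ge0$ with $\mathbf E\xi\le C\sqrt{IJ/K}$ such that*

$$\frac{|\hat\Lambda^{\rm reg}-\Lambda|}{N}\le\xi+\frac{C\tilde Q}{\sqrt w}.$$

*Proof.* We use the following standard bound. For fixed $u_k\in\mathbb R^I$, fixed reals $b_k$ and independent fair signs $e_k$,

$$\mathbf E\sup_v\Big|\sum_ke_kb_k\operatorname{sgn}(v\cdot u_k)\Big|\le C\Big(I\sum_kb_k^2\Big)^{1/2}. \tag{3.3}$$

Indeed, open half-spaces through the origin have VC dimension $I$. Their $L^2$ covering numbers at radius $r<1$ are thus at most $(2/r)^{CI}$ under every probability measure. Dudley's entropy integral, with weights proportional to $b_k^2$, gives (3.3). See [15, Theorems 8.1.3 and 8.3.18].

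Let $p_{ij}=\lambda_{ij}/\lambda_i$, taking any stochastic row if $\lambda_i=0$. Since $\mathbf E[W_{kj}\mid U_k,A_k]=U_k\cdot P_{\cdot j}$, the conditional mean of $K^{-1}\sum_k\operatorname{sgn}(v\cdot U_k)W_{kj}$ given $A_1,\dots,A_K$ is $F(v)\cdot P_{\cdot j}$. The periods are conditionally independent, and $\mathbf EW_{kj}^2=h\nu_j$. By symmetrization and (3.3), the supremum over $v$ of the deviation from this mean has expectation at most $C\sqrt{Ih\nu_j/K}$. Summing over $j$ and using (3.2), we get

$$D(P)\le\xi'+6\tilde Q,\qquad \mathbf E\xi'\le C\sqrt{IJw/K}, \tag{3.4}$$

where $\xi'$ is the sum of these suprema.

Next put $\omega_i=K^{-1}\sum_kA_{ki}/\sqrt{|A_k|}$, with $0/0=0$. The inequalities of Khintchine and Cauchy–Schwarz give, for every $v$,

$$F(v)\cdot v=\frac1K\sum_k\mathbf E\big[|v\cdot U_k|\mid A_k\big]\ge\frac1{\sqrt3K}\sum_k\Big(\sum_iA_{ki}v_i^2\Big)^{1/2}\ge\frac1{\sqrt3}\sum_i\omega_i|v_i| .$$

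Apply this to each column of $\hat P-P$. With $d_i=\sum_j|\hat p_{ij}-p_{ij}|\le2$, it yields

$$\sum_i\omega_id_i\le\sqrt3\,\big(D(\hat P)+D(P)\big)\le2\sqrt3\,D(P). \tag{3.5}$$

It remains to replace $\omega_i$ by its mean. Let $\pi_i=\lambda_i/N$ and $\mu=\mathbf E\sqrt{|A_1|}$. Since $|A_1|$ is Poisson with mean $w$, Hölder's inequality gives $\mu\ge w/\sqrt{1+w}$. Hence $\mu\ge\sqrt{w/5}$ and $\operatorname{Var}\sqrt{|A_1|}=w-\mu^2\le1$. Conditioning on $|A_k|$ now shows that $\mathbf E\omega_i=\pi_i\mu$ and $\operatorname{Var}\omega_i\le2\pi_i/K$. By (3.5),

$$\frac{|\hat\Lambda^{\rm reg}-\Lambda|}N\le\frac1N\sum_i|X_i(1)-\lambda_i|+\frac2\mu\sum_i|\omega_i-\pi_i\mu|+\frac{2\sqrt3}{\mu}D(P).$$

The first two terms have expectations at most $\sqrt{I/N}$ and $C\sqrt{I/K}$. Since $N\ge Kw\ge K/4$, (3.4) completes the proof. $\square$

**Remark:** The two terms in Lemma 5 are the two sides of the dilemma in [13]. Lengthening the periods reduces $K$ but increases $w$. A similar balance governs the choice of sampling frequency for volatility estimation from noisy prices [17].

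### 3.3 Choosing Between Them

*Proof of Theorem 3.* Let $\hat\Lambda_K$ be the average of $\hat\Lambda^{\rm reg}$ over $a\in[0,h/2]$, where $h=1/(2K)$. The corresponding average of $\tilde Q$ is at most $2\bar Q$. For $K\le2N$, Lemma 5 gives

$$|\hat\Lambda_K-\Lambda|/N\le\xi_K+C\bar Q\sqrt{K/N},\qquad\xi_K\ge0,\qquad\mathbf E\xi_K\le C\sqrt{IJ/K}. \tag{3.6}$$

Put $\hat N=|X(1)|$ and $\hat\varepsilon=\sqrt{IJ/\hat N}$, which is infinite if $\hat N=0$. Use the first of the following rules that applies.

1. If $\bar Q\le1-\sqrt{\hat\varepsilon}$, take $\hat\Lambda^{\rm busy}$.
2. If $(1+\bar Q)\hat\varepsilon\le1$, take $\hat\Lambda_{\hat K}$, where $\hat K$ is the largest power of two not exceeding $IJ/((1+\bar Q)\hat\varepsilon)$.
3. Otherwise take $0$.

If the result has norm greater than $4\hat N$, replace it by $0$. This defines $\hat\Lambda$.

The error never exceeds $N+4\hat N$, which settles the case $\psi=1$. Assume $\psi<1$, so that $\varepsilon<1$ and $\varepsilon\le\psi$. The event $\mathcal E=\{N/2\le\hat N\le2N\}$ fails with probability at most $4/N$. By Cauchy–Schwarz its complement contributes at most $C\sqrt N\le CN\psi$. On $\mathcal E$ we have $\varepsilon/2\le\hat\varepsilon\le2\varepsilon$, and the final replacement can only reduce the error. From now on we work on $\mathcal E\cap\{\bar Q\le B\}$.

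Under rule 1, $T_0\ge\max\{1-B,\sqrt\varepsilon/2\}$. By Lemma 4 this rule contributes at most $8N\psi$.

Rules 2 and 3 can be reached only if $B>1-2\sqrt\varepsilon$, and then $\sqrt{(1+B)\varepsilon}\le3\psi$. Rule 3 further requires $(1+B)\varepsilon>1/2$, so its error $N$ is at most $CN\psi$.

Under rule 2, $\hat K\le\hat N\hat\varepsilon\le2N$, so (3.6) applies. Moreover,

$$K_0:=\frac{IJ}{4(1+B)\varepsilon}\le\hat K\le\frac{2N\varepsilon}{1+\bar Q}.$$

The right inequality bounds the second term of (3.6) by $C\sqrt{(1+B)\varepsilon}$. By the left inequality, $\xi_{\hat K}$ is at most the sum of $\xi_K$ over the powers of two in $[K_0,2N]$. That sum has expectation at most $C\sqrt{IJ/K_0}\le C\sqrt{(1+B)\varepsilon}$. $\square$

## 4 Boxes That Hide the OD Matrix

**Theorem 6** *For all $B\ge0$, $\mathcal R(I,J,N,B)\ge c\psi$. For $B\ge1$ this holds even if the supremum is restricted to boxes of capacity $B$.*

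By leaving a channel unused we may assume that $I$ and $J$ are even. This changes $\varepsilon$ and $\psi$ by a factor of at most $3/2$.

Fix $0<\theta\le1/100$. Let $\Theta=(\theta_{ij})$ range over the $I\times J$ matrices made of $d=IJ/4$ blocks, each equal to

$$\pm\begin{bmatrix}\theta&-\theta\\-\theta&\theta\end{bmatrix},$$

and take $\lambda_{ij}=N(1+\theta_{ij})/(IJ)$.

Let $\mathcal H$ be the space of $x\in\mathbb R^J$ with $x_{2l}=-x_{2l-1}$ for all $l$. For $x\in\mathcal H$ with $\|x\|_\infty\le1$, let $p(x)$ be the distribution giving output $j$ probability $(1+x_j)/J$. Then origins are uniform, and an item from origin $i$ has destination distribution $p(\Theta_i)$, where $\Theta_i$ is row $i$. Writing $\langle\cdot\rangle$ for the average over coordinates, we have

$$\mathrm{KL}\big(p(x)\,\|\,p(0)\big)\le\langle x^2\rangle. \tag{4.1}$$

We prepare four lemmas. The first is a version of Assouad's method.

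**Lemma 7** *Suppose that for each $\Theta$ there is an admissible box under which the law of the data is within total variation $1/4$ of a law $\mathbf P_\Theta$. Suppose also that $\mathrm{KL}(\mathbf P_\Theta\|\mathbf P_0)\le IJ/128$ for one law $\mathbf P_0$ and all $\Theta$. Then the minimax risk is at least $\theta/8$.*

*Proof.* Choose the $d$ signs independently and uniformly, and draw the data from $\mathbf P_\Theta$. By independence, the mutual informations between the individual signs and the data sum to at most the information in all the signs. This is at most $IJ/128=d/32$. By the inequalities of Pinsker and Jensen, any guess gets an expected fraction of at least $1/2-1/8$ of the signs wrong. With the actual data this fraction is still at least $1/8$.

Given an estimator, guess each sign by taking the nearer of the two candidate blocks of $\Lambda$. The candidates are $2N\theta/d$ apart, so each wrong guess implies an error of at least $N\theta/d$ on that block. $\square$

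The second lemma says that one unmatched batch reveals little, however large it is. It is proved in Appendix A.

**Lemma 8** *For any fixed number of arrivals, consider the joint law of their sequence of origins and their multiset of destinations. Its $\chi^2$ divergence from the corresponding law for $\theta=0$ is at most $2\theta^2$.*

We describe the contents of a box by polynomials. A random multiset of destinations with multiplicities $Q_j$ has *generating polynomial* $\mathbf E\prod_jz_j^{Q_j}$, and a union of independent multisets has the product of their polynomials. We identify $p(x)$ with its polynomial $\sum_j(1+x_j)z_j/J$, which is affine in $x$.

Suppose that the contents have polynomial $f$ and that

$$f=\mathbf E[\,r_\tau\,k_\tau\,], \tag{4.2}$$

where $\tau$ is an auxiliary random variable and $r_\tau,k_\tau$ are generating polynomials. The right side defines a joint law for $\tau$, a released multiset and a kept multiset. The two multisets are independent given $\tau$, and their union has the law of the contents.

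The box knows its contents. It can therefore draw $\tau$ and the released multiset from their conditional law given the union, and the resulting triple has exactly this joint law. We call this *executing* (4.2). Given $\tau$ and the departures, what remains inside has polynomial $k_\tau$. Keeping a conditional law inside a prescribed family in this way is in the spirit of Rogers and Pitman [11].

The next identity is the key step. It lets the box choose the distribution of the departing item, and store the discrepancy in the distribution of the items it keeps.

**Lemma 9** *Let $b\ge1$ be an integer, and let $x,\eta,g\in\mathcal H$ satisfy $\|x\|_\infty\le1/2$ and $\|\eta\|_\infty,\|g\|_\infty\le\theta$. Let $\tau$ be $0$ with probability $1/2$ and otherwise uniform on $[0,4]$. Put*

$$x'=x+\tau(\eta-g)/b .$$

*There is a function $y$ of $\tau$, with values in $\mathcal H$ and $\|y\|_\infty\le1$, such that $\mathbf Ey=g$ and*

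$$p(x)^b\,p(\eta)=\mathbf E\big[\,p(y)\,p(x')^b\,\big]. \tag{4.3}$$

*Proof.* Let $v=(\eta-g)/b$ and $y_s=x+\big(s-(b+1)(4-s)\big)v$. Since $p$ is affine,

$$\frac d{ds}\Big[(s-4)\,p(x+sv)^{b+1}\Big]=p(y_s)\,p(x+sv)^b .$$

Integrating over $[0,4]$ gives

$$p(x)^{b+1}=\frac14\int_0^4p(y_s)\,p(x+sv)^b\,ds .$$

Also $p(\eta)=\frac12p(2\eta-x)+\frac12p(x)$. So (4.3) holds with $y=2\eta-x$ when $\tau=0$, and $y=y_\tau$ otherwise. The mean of $y$ is

$$\tfrac12(2\eta-x)+\tfrac12(x-2bv)=g .$$

All coordinates of $y$ and $x'$ have absolute value at most $1/2+16\theta<1$, so the factors in (4.3) are generating polynomials. $\square$

We would like to take $g=0$, but then $x$ would wander out of range. A weak pull toward the origin prevents this. Let $\sigma=\theta/b$. For real $|x|<1/2$ define

$$\rho(x)=\tfrac12-|x|,\qquad g(x)=\theta\operatorname{sgn}(x)\min\{1,32\sigma/\rho(x)\},\qquad\Phi(x)=-\log(1-4x^2).$$

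**Lemma 10** *Let $\rho(x)\ge24\sigma$, as holds whenever $|x|\le1/4$. Let $\eta=\pm\theta$ with equal probabilities, independently of $\tau$, and put $x'=x+\tau(\eta-g(x))/b$. Then $\rho(x')\ge24\sigma$ always, and*

$$\mathbf E\Phi(x')-\Phi(x)\le45\sigma^2-\frac{g(x)^2}{(32\theta)^2}. \tag{4.4}$$

*Proof.* Write $\rho=\rho(x)$ and $\Delta=x'-x$. Then $|\Delta|\le8\sigma\le\rho/3$. If $\rho>32\sigma$, the first claim follows at once. Otherwise $|g(x)|=\theta$ and $|x|>8\sigma$, so any step is toward zero and does not cross it.

Since $\mathbf E\tau=1$ and $\mathbf E\tau^2=8/3$, we have $\mathbf E\Delta=-g(x)/b$ and $\mathbf E\Delta^2\le16\sigma^2/3$. For $x\ne0$, $|g(x)|/b\ge24\sigma^2/\rho$. The derivative $\Phi'(x)$ has the sign of $x$, and $|\Phi'(x)|\ge\rho^{-1}-2\ge0$. Between $x$ and $x'$ we have $\Phi''\le\frac94\rho^{-2}+4$. Taylor's formula gives

$$\mathbf E\Phi(x')-\Phi(x)\le\sigma^2\Big(-18\rho^{-2}+48\rho^{-1}+\frac{32}3\Big)\le\sigma^2\big(45-\rho^{-2}\big).$$

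Now use $|g(x)|\le32\theta\sigma/\rho$. $\square$

We apply $g$ and $\Phi$ to vectors coordinatewise. Since $g$ is odd, it preserves $\mathcal H$. For a uniform origin $i$, each coordinate of $\Theta_i$ is $\pm\theta$ with equal probabilities, so Lemma 10 applies to every coordinate.

*Proof of Theorem 6.* Let $c_0\le1/100$ be an absolute constant, small enough for the divergence bounds below to meet the requirement of Lemma 7.

The boxes that we analyze act at arrival times, using their contents and fresh random numbers, so they do not anticipate. By the *history* we mean the arrival times, origins, auxiliary variables and departures so far. All generating polynomials are conditional on the history.

In each case, the times, origins and numbers of departures will evolve by a mechanism that is the same for all $\Theta$. Let $\mathbf P_0$ use this mechanism together with independent uniform departure channels. By the chain rule and convexity, $\mathrm{KL}(\mathbf P_\Theta\|\mathbf P_0)$ is at most the expected sum, over arrivals, of the divergence of the departure channels from uniform. In each term we may condition on the earlier history, the present origin and the present number of departures.

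*No delay.* If every item leaves at once, the divergence is at most $N\theta^2$ by (4.1). Taking $\theta=c_0\min\{1,\varepsilon\}$ gives, for every $B$,

$$\mathcal R(I,J,N,B)\ge c\min\{1,\varepsilon\}. \tag{4.5}$$

*The case $B\ge1$.* Let $b=\lfloor B\rfloor$. The box keeps the first $b$ arrivals and sets $x=0$. At each later arrival, with origin $i$, it executes (4.3) with $\eta=\Theta_i$ and $g=g(x)$. It thereby releases one item, and it replaces $x$ by $x'$. By Lemma 10 the rule is always defined. The box has capacity $b$.

Let $\mathbf P_\Theta$ be the law of the record when the destinations of the first $b$ items are replaced by independent uniform ones. The rule depends on these destinations only through their multiset. By Lemma 8, $\mathbf P_\Theta$ is within total variation $\theta$ of the true law.

In this modified system, induction shows that the kept items always have polynomial $p(x)^b$. Given the earlier history and the present origin, the next departure therefore has distribution $\mathbf Ep(y)=p(g(x))$. Average (4.4) over coordinates and sum over the exchanges, first conditioning on the number of arrivals. Since $\Phi\ge0$ and $\Phi(0)=0$,

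$$\mathrm{KL}(\mathbf P_\Theta\|\mathbf P_0)\le\mathbf E\sum\langle g(x)^2\rangle\le CN\theta^4/b^2 .$$

So Lemma 7 applies with $\theta=c_0\min\{1,\sqrt{b\varepsilon}\}$. This is at least $c\psi$, because $1+B\le3b$.

*The case $B<1$.* Let $\delta=\max\{1-B,\sqrt\varepsilon\}$, so that $\psi\le\sqrt2\,\varepsilon/\delta$. If $\delta\ge c_0$, then (4.5) suffices. Otherwise put

$$\theta=\frac{c_0\varepsilon}{\delta},\qquad\alpha=4\theta,\qquad\beta=\frac{2\delta\alpha}{1-2\delta}.$$

Then $\theta\le c_0\delta$, $\theta^2\le c_0^2\varepsilon$ and $\beta\le16c_0\varepsilon\le1/4$.

We use $b=1$ and let the box alternate between being idle and being busy. When an item from origin $i$ finds it idle, it executes

$$p(\Theta_i)=(1-\alpha)\,p(0)+\alpha\,p(\Theta_i/\alpha).$$

In the first alternative the item is released. In the second it is kept, and the box becomes busy with state $x=\Theta_i/\alpha$, whose coordinates are $\pm1/4$.

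When an item from origin $i$ finds the box busy with state $x$, the box executes

$$p(x)p(\Theta_i)=(1-2\beta)\,\mathbf E[p(y)p(x')]+\beta\,p(2x)p(\Theta_i)+\beta\,p(0)p(\Theta_i). \tag{4.6}$$

This follows from (4.3) and $p(2x)+p(0)=2p(x)$. The first alternative is the exchange used before. In the second, an item with distribution $p(2x)$ is released and the new state is $\Theta_i$. In the third, both items are released and the box becomes idle.

We now bound the divergence. Departures from an idle box are exactly uniform. A double departure contributes at most $\theta^2$. A single departure from a busy box has distribution $p(\tilde g)$, where

$$\tilde g=\frac{(1-2\beta)g(x)+2\beta x}{1-\beta},\qquad|\tilde g_j|\le|g(x_j)|+2\beta .$$

Let $\Gamma$ be the expected sum of $\langle g(x)^2\rangle$ over arrivals that find the box busy, and let $\mathbf P_\Theta$ be the law of the record. Then

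$$\mathrm{KL}(\mathbf P_\Theta\|\mathbf P_0)\le2\Gamma+N(8\beta^2+\beta\theta^2).$$

Give the idle state potential $1$ and a busy state potential $\langle\Phi(x)\rangle$. Becoming busy lowers the potential, since $\Phi(1/4)<1$. Each of the last two alternatives in (4.6) raises it by at most $1$. The potential starts at $1$ and stays nonnegative, so (4.4) gives

$$(1-2\beta)\,\Gamma\le(32\theta)^2\big(1+45N\theta^2+2N\beta\big).$$

Consequently,

$$\mathrm{KL}(\mathbf P_\Theta\|\mathbf P_0)\le C(\theta^2+N\theta^4+N\beta^2)\le Cc_0^2\,IJ .$$

It remains to enforce $\bar Q\le B$. The idle indicator is a two-state Markov chain that leaves the idle state at rate $N\alpha$ and returns at rate $N\beta$. It starts idle, so it dominates a stationary copy under the usual coupling. The stationary copy has mean $2\delta$ and covariance at most $2\delta e^{-N\alpha|t-s|}$. Its time average therefore has variance at most $4\delta/(N\alpha)$. By Chebyshev's inequality,

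$$\mathbf P(T_0\le\delta)\le\frac1{N\theta\delta}=\frac{\varepsilon}{c_0IJ}\le\frac{\delta^2}{4c_0}\le\frac14 .$$

Outside this event, $\bar Q=1-T_0<1-\delta\le B$.

Modify the box so that, if $\int_0^t|Q(s)|\,ds$ ever reaches $B$, it empties and delays nothing further. The modified box is admissible, and its record differs from the original with probability at most $1/4$. Lemma 7 gives a risk of at least $\theta/8\ge c\psi$. $\square$

*Proof of Theorem 2.* Interval counts are a function of the record, so Theorem 6 gives the lower bound $c\min\{1,\sqrt{B\varepsilon}\}$.

Next take the box with no delay. The intervals are then independent, and the law of the number of arrivals in each does not depend on $\Theta$. Since KL is at most $\chi^2$, Lemma 8 bounds the divergence of all the counts from their law for $\theta=0$ by $2n\theta^2$. Lemma 7 with $\theta=c_0\min\{1,\sqrt{IJ/n}\}$ gives the lower bound $c\min\{1,\varepsilon\sqrt m\}$.

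For the upper bound we may assume $\varepsilon^2m\le1$ and $B\varepsilon\le1$, since the zero estimate has risk $1$. Form each half-period from $\lceil B/(\varepsilon m)\rceil$ counting intervals. Then

$$2\max\{m,B/\varepsilon\}\le w\le2(m+B/\varepsilon)\le4/\varepsilon^2\le N .$$

Lemma 5, with $a=0$ and $K=\lfloor N/w\rfloor\ge N/(2w)$, bounds the risk by

$$C\big(\varepsilon\sqrt w+B/\sqrt w\big)\le C\big(\varepsilon\sqrt m+\sqrt{B\varepsilon}\big).\qquad\square$$

## 5 An Example

Let $I=J=2$ and $\lambda_{ij}=N/4$. Suppose that the box holds each item of type $(1,1)$ or $(2,2)$ until the next arrival and passes the other types at once. Every item that finds the box empty and leaves before the next arrival is then off the diagonal. An estimate based only on these unambiguous matches puts zero on the diagonal, however large $N$ is.

Estimator (3.1) is not misled. As $N\to\infty$, the law of large numbers gives

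$$\bar Q\to\tfrac12,\qquad T_0\to\tfrac12,\qquad T_1\to\tfrac14,\qquad Z_1(1)/N\to\tfrac12,\qquad G_{11}/N\to\tfrac14 .$$

Hence $\hat\lambda^{\rm busy}_{11}/N\to(\frac14-\frac18)/\frac12=\frac14$, the correct value.

Now let

$$\Lambda=\frac N4\begin{bmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{bmatrix},$$

and use the box of Section 4 for $B=1$. Its state is a single number $x$. Given the history, the stored item is bound for output 1 with probability $(1+x)/2$.

Each arrival after the first triggers one departure, which is on output 1 with probability $(1+g(x))/2$ whichever input was used. The origin only moves $x$ by a step of order $\theta$. Keeping this random walk in range takes a pull $g(x)$ whose root mean square is $O(\theta^2)$. An effect of size $\theta$ in the OD matrix is thus reduced to size $\theta^2$ in the record, and order $\theta^{-4}$ arrivals are needed to detect it.

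## 6 Computational Issues

Estimator (3.1) needs one counter for each OD pair and one clock for each input, and it can be maintained as the data arrive. The estimator of Section 3.2 involves a supremum over half-spaces, and we do not claim that it can be computed in polynomial time.

For boxes of bounded capacity there is an inexpensive substitute. It has the running form sought in [13], and it rests on the identity between covariances and OD rates that underlies moment methods [14]. With $U_k$ and $V_k$ as in Section 3.2, let

$$\tilde\Lambda^{(k)}=\Big(1-\frac1k\Big)\tilde\Lambda^{(k-1)}+\frac1k\,\frac{U_kV_k^T}{h}.$$

**Theorem 11** *If the box has capacity $B$, $w=Nh\ge1$ and $K\ge IJ$, then*

$$\frac{\mathbf E|\tilde\Lambda^{(K)}-\Lambda|}N\le\sqrt{\frac{3IJ}K}+8B\sqrt{\frac{\log2J}{w}} .$$

*Proof.* The cumulants of signed Poisson counts give $\mathbf E[U_{ki}W_{kj}]=h\lambda_{ij}$ and

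$$\operatorname{Var}(U_{ki}W_{kj})=h^2\lambda_i\nu_j+h^2\lambda_{ij}^2+h\lambda_{ij}.$$

These variances sum over $i,j$ to at most $3w^2$. If $W_k$ were used in place of $V_k$, the expected relative error would therefore be at most $\sqrt{3IJ/K}$.

By (3.2), $|V_k-W_k|\le4B$. Hence

$$\Big|\sum_kU_k(V_k-W_k)^T\Big|\le4B\max_{s_1,\dots,s_J\in\{\pm1\}^I}\ \sum_k\max_j|s_j\cdot U_k| .$$

Given $A_1,\dots,A_K$, the maximum on the right is the largest of $2^{IJ}(2J)^K$ variables, each a sum of $\sum_k|A_k|$ independent fair signs. Its expectation is at most

$$\sqrt{2Kw\,(IJ\log2+K\log2J)}\le2K\sqrt{w\log2J}.$$

Multiplying by $4B$ and dividing by $KhN=Kw$ finishes the proof. $\square$

Suppose that $B\ge1$ and $B\varepsilon\sqrt{\log2J}\le1$. Taking $w=B\sqrt{\log2J}/\varepsilon$ and $K=\lfloor N/w\rfloor$ then brings the running estimate within a factor $C(\log2J)^{1/4}$ of the minimax risk.

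## 7 Concluding Remarks

For Poisson traffic, the worst-case cost of unknown delays is determined, up to constants, by one observable number: the average occupancy. Below one, the box must often be empty, and its busy periods give the square-root rate. From one upward, it can keep an item at all times and use the uncertainty about that item to hide the routing.

Several questions remain. We have not identified the sharp constants in Theorem 1. We do not know whether a polynomial-time estimator attains its bound in all regimes. Finally, the boxes of Section 4 are tuned to $\Lambda$, so Theorem 6 does not rule out faster rates when the delay mechanism is known.

## A Proof of Lemma 8

The expansion below is of the kind used for permutation mixtures by Han and Niles-Weed [7].

Let there be $n$ arrivals. For $\theta=0$, their origins $i_1,\dots,i_n$ and destinations $j_1,\dots,j_n$ are independent and uniform. Forgetting the order of the destinations averages the likelihood ratio over permutations $\pi$, which gives

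$$L=\frac1{n!}\sum_\pi\prod_{t=1}^n\big(1+\theta_{i_tj_{\pi(t)}}\big)=\sum_{k=0}^n\binom nk^{-1}\sum_{A,A'}\phi_{A,A'} .$$

Here $A$ and $A'$ range over the $k$-element subsets of $\{1,\dots,n\}$. The function $\phi_{A,A'}$ is the average of $\prod_{t\in A}\theta_{i_tj_{\gamma(t)}}$ over bijections $\gamma:A\to A'$, so $|\phi_{A,A'}|\le\theta^k$.

For two different pairs $(A,A')$, some variable $i_t$ or $j_t$ occurs in only one of the two functions, and it occurs exactly once in each term of that function. The rows and columns of $\Theta$ sum to zero, so the two functions are orthogonal under the law for $\theta=0$.

There are $\binom nk^2$ pairs of size $k$. The $\chi^2$ divergence is therefore

$$\mathbf EL^2-1\le\sum_{k\ge1}\theta^{2k}\le2\theta^2 .\qquad\square$$

## References

[1] A. Asanjarani, Y. Nazarathy, and P. Taylor. A survey of parameter and state estimation in queues. *Queueing Systems*, 97:39–80, 2021.

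[2] M.G.H. Bell. The real time estimation of origin-destination flows in the presence of platoon dispersion. *Transportation Research B*, 25:115–125, 1991.

[3] M. Brown. An M/G/∞ estimation problem. *Ann. Math. Statist.*, 41:651–654, 1970.

[4] D.L. Donoho, A.G. Flesia, U. Shankar, V. Paxson, J. Coit, and S. Staniford. Multiscale stepping-stone detection: Detecting pairs of jittered interactive streams by exploiting maximum tolerable delay. In *Recent Advances in Intrusion Detection*, 2002.

[5] P.W. Glynn and M. Mandjes. Inference of Jackson networks from end-to-end data. arXiv:2612.50664.

[6] H. Gupta, M. Mandjes, L. Ravner, and J. Wang. Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057.

[7] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

[8] A. Mishra and P. Venkitasubramaniam. Admissible length study in anonymous networking: A detection theoretic perspective. *IEEE J. Selected Areas in Communications*, 31, 2013.

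[9] N.L. Nihan and G.A. Davis. Application of prediction-error minimization and maximum likelihood to estimate intersection O-D matrices from traffic counts. *Transportation Science*, 23:77–90, 1989.

[10] F. Pérez-González and C. Troncoso. A least squares approach to user profiling in pool mix-based anonymous communication systems. In *IEEE Workshop on Information Forensics and Security*, 2012.

[11] L.C.G. Rogers and J.W. Pitman. Markov functions. *Ann. Probab.*, 9:573–582, 1981.

[12] P.J. Rousseeuw and M. Hubert. Regression depth. *J. Amer. Statist. Assoc.*, 94:388–402, 1999.

[13] R.J. Vanderbei and J. Iannone. An EM approach to OD matrix estimation. Technical Report SOR-94-04, Princeton University, 1994.

[14] Y. Vardi. Network tomography: Estimating source-destination traffic intensities from link data. *J. Amer. Statist. Assoc.*, 91:365–377, 1996.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

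[16] Y.G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774, 1985.

[17] L. Zhang, P.A. Mykland, and Y. Aït-Sahalia. A tale of two time scales: Determining integrated volatility with noisy high-frequency data. *J. Amer. Statist. Assoc.*, 100:1394–1411, 2005.
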